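# The Minimax Cost of Initializing Score-based Generative Models on Heavy-tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based generative model (SGM) can be adapted to a heavy-tailed target by learning the distribution from which its backward process starts. The known guarantee for this pipeline charges the whole initialization error to the output, and it does not explain why resampling the training noise helps. We determine the minimax KL error at the output of the exact backward process, for targets with a bounded moment of order $\alpha$. Our bounds match up to constants for every sample size, starting noise level and stopping level. The error is the sum of a bulk term, which denoising contracts and resampling reduces, and a tail term, which neither affects. The existing bound is therefore of the right order at all sample sizes and noise levels exactly when $\alpha<2$. Resampling improves the minimax error of the denoised output by an unbounded factor exactly when $\alpha\ge4$. We also find the minimax rate over all samplers that use a polynomially accurate score. They improve the tail term by logarithmic factors only.

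## 1 Introduction

SGMs (Song et al., 2021) generate data by reversing the addition of Gaussian noise. The reversal should start from the noised data distribution $p_\sigma$, where $\sigma$ is the largest noise level, and in practice it starts from a Gaussian. When the data are heavy-tailed, so is $p_\sigma$, and the substitution becomes questionable.

Fassina, Cardoso, Le Corff and Romary (2026) propose to learn the initialization $q$ with a normalizing flow. They prove an oracle inequality for the flow and the following bound for the sampler (their Theorem 2.1). Run the Euler scheme from $q$, with a score model $\mathsf S$, along noise levels $\sigma=t_0>\dots>t_N=\tau>0$. For any target on $\mathbb R^d$, the output law $Q$ satisfies

$$
\mathrm{KL}(p_\tau\|Q)\le \mathrm{KL}(p_\sigma\|q)+\sigma^2\max_k \mathbb E_{p_{t_k}}|\mathsf S(t_k,\cdot)-\nabla\log p_{t_k}|^2+\frac d{\tau^2}\max_k(t_k^2-t_{k+1}^2). \tag{1}
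$$

Here we have bounded the Fisher information of $p_\tau$ by $d/\tau^2$. They train $q$ either on a dataset noised once (*fixed noise*) or with new noise at each epoch (*dynamic noise*), and leave the gap between the two as an open question.

This paper asks how far the first term of (1) can be improved. A lower bound for estimating $p_\sigma$ does not answer the question. The backward process depends on the target, so it may repair errors that no estimator could avoid.

Such repair is known for light tails. Strasman et al. (2026) prove that the backward process forgets its initialization, under a condition that forces sub-Gaussian tails. In the other direction, scores are nearly blind to the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023), and Chen et al. (2026) observe that exact reverse diffusion does not correct these weights. Our lower bounds quantify this blindness. For heavy tails, Cherkaoui et al. (2026) give lower bounds for the separate terms of an error decomposition, including the mismatch of the Gaussian prior, but not for the output error.

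The closest statistical results concern Gaussian location mixtures. At a fixed noise level and under a moment of order $\alpha$, the squared Hellinger rate is $n^{-\alpha/(\alpha+d)}$ up to logarithms (Saha and Guntuboyina, 2020; Kim and Guntuboyina, 2022). Yu and Yu (2026) obtain score bounds of this form from clean samples. Liu (2026) finds the sharp score estimation rate from noised samples when the noise does not exceed the scale of the data, and leaves the noise-dominated regime open. The exponent $\alpha/(\alpha+d)$, lattices of rarely sampled atoms, and cube-by-cube estimation all appear in these works. None of them treats an estimate followed by the true backward process.

**Contributions.**

- We determine the minimax output error for both training schemes, for all $n$, $\sigma$ and $\tau$, with no logarithmic gap (Theorem 2.1). This includes the noise-dominated regime in which SGMs are initialized.
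- We deduce when (1) is sharp, when learning the prior is useless, and how much dynamic noise can gain (Corollary 2.2). We also find the worst-case error of the Gaussian prior (Proposition 2.3).
- We determine the minimax error over all samplers given $n$ observations and a polynomially accurate score up to level $\sigma$ (Theorem 3.1).

## 2 Minimax Error of Variance Exploding SGMs with a Learned Initialization

Fix $d\ge1$ and $\alpha>0$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(\alpha,d)$.

### 2.1 Forward and Backward Process

We index the forward process by its noise level: $X_t=X+B_{t^2}$, where $X\sim\mu$ and $B$ is an independent Brownian motion. Let $p_t$ be the law of $X_t$. Our only assumption on the target is the following.

**H1.** $\mathbb E|X|^\alpha\le1$.

For $0\le\tau\le\sigma$, let $K^\mu_{\sigma,\tau}$ be the conditional law of $X_\tau$ given $X_\sigma$, defined everywhere by Bayes' formula. The exact backward process started from $q$ has output $qK^\mu_{\sigma,\tau}$.

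**Risks of the two training schemes.** Fixed-noise training sees $n$ independent copies of $X_\sigma$. Dynamic-noise training, whatever the number of epochs, is a randomized function of $n$ independent copies of $X$. Accordingly, we define $R^{\rm fix}(n,\sigma,\tau)$ and $R^{\rm dyn}(n,\sigma,\tau)$ as

$$
\inf_{\hat q}\ \sup_{\mu\text{ satisfying H1}}\ \mathbb E\,\mathrm{KL}\big(p_\tau\,\|\,\hat qK^\mu_{\sigma,\tau}\big),
$$

where $\hat q$ ranges over all randomized estimators based on noised samples and on clean samples, respectively. At $\tau=\sigma$ the loss is the first term of (1).

### 2.2 KL control at the output

Set

$$
r=\max\Big\{\frac1\sigma,\ \sqrt{\log(e+\sigma)},\ \Big(\frac n{\sigma^\alpha}\Big)^{\frac1{\alpha+d}}\Big\},\qquad \eta=(\sigma r)^{-\alpha},
$$

$$
\Lambda=\eta\log\Big(2+\frac{r^d}{1+n\eta}\Big),\qquad \kappa=\frac{1+\tau^2}{1+\sigma^2}.
$$

Informally, $\sigma r$ is the radius at which the tail is neither hidden by the noise nor resolved by the sample. It can carry mass $\eta$, spread over about $r^d$ cells of width $\sigma$.

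**Theorem 2.1.** *For all $n\ge0$, $\sigma>0$ and $0\le\tau\le\sigma$,*

$$
R^{\rm fix}(n,\sigma,\tau)\asymp\frac{\kappa}{n+1+\sigma^2}+\Lambda,\qquad
R^{\rm dyn}(n,\sigma,\tau)\asymp\frac{\kappa}{(n+1)(1+\sigma^2)}+\Lambda .
$$

The first term is the cost of the low-order moments of the target. The tail term $\Lambda$ depends neither on $\tau$ nor on the training scheme.

For $\sigma\le3$, we have $\Lambda\asymp\log\big(1+((n+1)\sigma^d)^{-\alpha/(\alpha+d)}\big)$, and this term dominates. For $\sigma\ge3$, put $n_-=\sigma^\alpha(\log\sigma)^{\alpha/2}$ and $n_+=n_-(\log\sigma)^{d/2}$. There are three regimes.

| Sample size | Order of $\Lambda$ |
|---|---|
| $n\le n_-$ | $\sigma^{-\alpha}(\log\sigma)^{-\alpha/2}\log\log\sigma$ |
| $n_-\le n\le n_+$ | $\sigma^{-\alpha}(\log\sigma)^{-\alpha/2}\log(2+n_+/n)$ |
| $n\ge n_+$ | $(n\sigma^d)^{-\alpha/(\alpha+d)}$ |

**Corollary 2.2.** *Let $\sigma\ge3$, and let $R$ be either risk.*

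*(a) The relation $R(n,\sigma,0)\asymp R(n,\sigma,\sigma)$ holds uniformly in $(n,\sigma)$ if and only if $\alpha<2$. For every $\alpha$, it holds when $n\ge n_-$.*

*(b) If $\alpha<4$, $\tau\le1$ and $n\le n_-$, then $R(n,\sigma,\tau)\asymp R(0,\sigma,\tau)$. This rate is attained without data, by mixing $\mathcal N(0,\sigma^2I)$ with a Cauchy law of scale $\asymp\sigma\sqrt{\log\sigma}$ and weight $\asymp1/n_-$.*

*(c) The largest gain from dynamic noise is*

$$
\sup_n\frac{R^{\rm fix}(n,\sigma,\tau)}{R^{\rm dyn}(n,\sigma,\tau)}\asymp1+\min\Big\{\sigma^2,\ \frac{\kappa\,\sigma^{\alpha-2}(\log\sigma)^{\alpha/2}}{\log\log\sigma}\Big\}.
$$

**Fixed versus dynamic noise.** Part (c) answers the question of Fassina et al. in the minimax sense. On the initialization itself ($\tau=\sigma$), the gain is unbounded in $\sigma$ exactly when $\alpha\ge2$. On the denoised output ($\tau\le1$), it is unbounded exactly when $\alpha\ge4$. For $2\le\alpha<4$, resampling can thus improve the prior by an arbitrarily large factor while improving the minimax output error by at most a constant.

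**The Gaussian prior.** The same tools give the cost of the standard initialization.

**Proposition 2.3.** *Let $\sigma\ge3$ and $0\le\tau\le\sigma$. The supremum under H1 of $\mathrm{KL}\big(p_\tau\|\mathcal N(0,\sigma^2I)K^\mu_{\sigma,\tau}\big)$ is infinite if $\alpha<2$. If $\alpha\ge2$, it is of order*

$$
\kappa\sigma^{-2}+\sigma^{-\alpha}(\log\sigma)^{1-\alpha/2}.
$$

For $\alpha<2$, even exact denoising cannot rescue the Gaussian prior. For $2\le\alpha<4$, $\tau\le1$ and $n\le n_-$, the best learned prior beats it by a factor of order $\log\sigma/\log\log\sigma$.

## 3 Arbitrary Samplers with a Trained Score

Theorem 2.1 concerns an initialization built without the score and followed by the backward process. We now allow any use of a given score model $\mathsf S$, such as other solvers, corrector steps or reweighting, with unlimited computation.

**H2.** For all $0<t\le\sigma$, $\ \sigma^2\,\mathbb E|\mathsf S(t,X_t)-\nabla\log p_t(X_t)|^2\le\varepsilon$.

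Under H2, the second term of (1) is at most $\varepsilon$. Define

$$
R^{\rm any}=\sup_{\mathsf S}\ \inf_{\hat Q}\ \sup_{\mu\text{ satisfying H1, H2}}\mathbb E\,\mathrm{KL}(p_\tau\|\hat Q),
$$

where $\hat Q$ may depend on the whole function $\mathsf S$ and on $n$ clean samples.

**Theorem 3.1.** *There is a constant $C_0$ such that the following holds. Let $n\ge0$, $\sigma\ge1$, $0<\tau\le\sigma$ and $0<\varepsilon\le(2+n+\sigma)^{-C_0}$. With $\sigma_*=\sigma\sqrt{\log(1/\varepsilon)}$,*

$$
R^{\rm any}\asymp\min\big\{\sigma_*^{-\alpha},\ (n\sigma_*^d)^{-\alpha/(\alpha+d)}\big\}.
$$

An accurate score determines the shape of $p_\sigma$ within cells of width about $\sigma_*$, but the masses of those cells must still be learned from the data.

Since $R^{\rm any}$ is nondecreasing in $\varepsilon$, the lower bound at any given $\varepsilon$ also holds for less accurate scores. Hence, unless the score error is superpolynomially small, no sampler beats $\Lambda$ by more than a power of $\log(2+n+\sigma)$. In particular, discretization and score errors cannot cancel the tail term.

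## 4 Discussion and Conclusion

We have determined how much of the initialization error an SGM can remove under a moment assumption. Denoising contracts the error in the low-order moments by the factor $\kappa$. The error in the allocation of tail mass keeps its order.

The results have three limitations. (i) They are worst-case statements, and the hard targets have irregular tails. A parametric tail, such as a Student tail, can be easier. (ii) We do not track the dependence of the constants on $d$. (iii) Our estimators use the value of $\alpha$, and some are not computationally practical. The lower bounds apply to every normalizing flow, but we do not show that maximum likelihood over a given architecture attains them.

## References

- O. Catoni. *Statistical Learning Theory and Stochastic Optimization.* Springer, 2004.
- Z. Chen, C. Jiang, Y. Wang. First-order stationarity of reverse diffusions. arXiv:2609.31612, 2026.
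- H. Cherkaoui, H. Halconruy, A. Ocello. Do heavy tails help diffusion? On the subtle trade-off between initialization and training. arXiv:2605.13175, 2026.
- T. Fassina, G. Cardoso, S. Le Corff, T. Romary. Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772, 2026.
- S. Ghosal, A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.
- W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
- A. K. H. Kim, A. Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.*, 2022.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- J. Liu. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249, 2026.
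- S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 2020.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- S. Strasman, G. Cardoso, S. Le Corff, V. Lemaire, A. Ocello. On forgetting and stability of score-based generative models. arXiv:2601.21868, 2026.
- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- Y. Yu, L. Yu. Diffusion models with heavy-tailed targets: score estimation and sampling guarantees. arXiv:2601.06715, 2026.

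## 5 Proofs of the Results of Section 2

- Section 5.1 constructs targets on which the backward process moves mass only locally.
- Section 5.2 proves the lower bounds of Theorem 2.1.
- Sections 5.3 and 5.4 prove the upper bounds.
- Section 5.5 proves Corollary 2.2 and Proposition 2.3.

**Additional notations.** We divide all variables by $\sigma$, which leaves KL unchanged. The starting level becomes $1$, the stopping level becomes $v=\tau/\sigma$, and H1 becomes $\mathbb E|X|^\alpha\le s^\alpha$ with $s=1/\sigma$.

Let $Z$ be a standard Gaussian vector with density $\varphi$. Write $Y=X_1$, $p=\mu*\varphi$ and $K_v=K^\mu_{1,v}$. Put $\rho=\sqrt{\log(e+\sigma)}$ and $w=(s/\rho)^\alpha$. Then

$$
r=\max\{s,\rho,(ns^\alpha)^{1/(\alpha+d)}\}\ge1,\qquad \eta=(s/r)^\alpha\le1,\qquad n\eta\le r^d,\qquad \kappa=\frac{s^2+v^2}{1+s^2}.
$$

The mass of a finite measure $f$ is $|f|$. For finite measures, or nonnegative numbers, let $D(f\|g)=\int(f\log\frac fg-f+g)$. This is nonnegative and homogeneous, and it equals KL on probability measures. We use four standard facts.

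- **(D1)** $D(\sum f_i\|\sum g_i)\le\sum D(f_i\|g_i)$, and Markov kernels do not increase $D$.
- **(D2)** If $|f|=1$, then $\mathrm{KL}(f\,\|\,g/|g|)\le D(f\|g)$. We may therefore leave estimators unnormalized.
- **(D3)** $D(f\|g)\le\int(f-g)^2/g$.
- **(D4)** $D(f\|g)\ge\int u\,df-\int(e^u-1)\,dg$ for every bounded $u$.

### 5.1 A family of hard targets

**Lemma 5.1.** *Let $M\ge1$ and $J\ge J_0:=\lceil\exp(8\cdot5^d)\rceil$ be integers. Let $L\ge2\sqrt{\log J}$, and let $a>0$ satisfy $na\le\frac12$ and $5^daM\le\frac12$. There is a finite family $(\mu_\xi)$ of probability measures on $L\mathbb Z^d$ such that:*

1. *$\mu_\xi\le J\mu_{\xi'}$ for all $\xi,\xi'$.*
2. *$\int|x|^\alpha d\mu_\xi\lesssim aM\big(L(MJ)^{1/d}+\sqrt{\log(J/a)}\big)^\alpha$.*
3. *For $\xi$ uniform and any $\hat q$ based on $n$ samples from $\mu_\xi$,*

$$
\mathbb E\,\mathrm{KL}(\mu_\xi\|\hat qK^{\mu_\xi}_{1,0})\ge\tfrac18\,aM\log J.
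$$

*Proof.* **Construction.** Let $k=\lceil(MJ)^{1/d}\rceil$ and $b=\lceil\sqrt d+\sqrt{2\log(J/a)}/L\rceil$, and consider the grid

$$
\Gamma=L\big(be_1+\{0,\dots,k+1\}^d\big).
$$

It has at most $4^dMJ$ points. Select $MJ$ of its $k^d$ interior points and split them into $M$ groups of size $J$. The index $\xi$ marks one point in each group.

The measure $\mu_\xi$ gives mass $a$ to each marked point, mass $a/J$ to every other point of $\Gamma$, and the rest to the origin. The total $\mu_\xi(\Gamma)\le5^daM$ does not depend on $\xi$. Items 1 and 2 follow.

**Mass moves only locally.** Write $K=K^{\mu_\xi}_{1,0}$, so that $K(y,x)\propto\mu_\xi(x)\varphi(y-x)$. Let $o=\hat qK$ be the output. For an interior point $x$, let $C_x=\{y:|y-x|_\infty<L\}$.

If $y\in C_x$, then $|y|^2\ge(Lb)^2\ge dL^2+2\log(J/a)$. Hence $(a/J)\varphi(y-x)\ge\varphi(y)$, and $K(y,\Gamma)\ge\frac12$. Each $y$ lies in at most $2^d$ boxes, so

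$$
\sum_x\hat q(C_x)\le2^{d+1}o(\Gamma). \tag{2}
$$

If $y\notin C_x$, one of the $2d$ neighbours $x'$ of $x$ satisfies $|y-x|^2-|y-x'|^2\ge L^2$. Then $K(y,x)\le Je^{-L^2/2}K(y,x')\le K(y,x')/J$. For any set $A$ of interior points, it follows that

$$
o(A)\le\sum_{x\in A}\hat q(C_x)+\frac{2d}J\,o(\Gamma). \tag{3}
$$

**Unobserved atoms.** Let $A$ be the set of marked points that do not occur in the sample. Then $\mathbb E\,\#A=M(1-a)^n\ge M/2$.

Let $N_x$ be the number of observations at $x$. The likelihood of $\xi$ is proportional to $\prod_{x\text{ marked}}J^{N_x}$. Given the sample, a selected point $x$ is therefore marked with probability $J^{N_x}/\sum_{x'}J^{N_{x'}}$, where $x'$ runs over its group. This is at most $1/J$ when $N_x=0$. Since $\hat q$ is independent of $\xi$ given the sample, (2) and (3) yield

$$
\mathbb E\,o(A)\le\frac{2^{d+1}+2d}J\,\mathbb E\,o(\Gamma)\le\frac{\mathbb E\,o(\Gamma)}{2\sqrt J}. \tag{4}
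$$

Apply (D4) with $u=\frac12\log J$ on $A$, $u=-1$ on $\Gamma\setminus A$, and $u(0)=0$. This gives

$$
\mathrm{KL}(\mu_\xi\|o)\ge\tfrac12\,a\,\#A\log J-5^daM-\sqrt J\,o(A)+\tfrac12\,o(\Gamma).
$$

By (4), the expectation is at least $aM(\frac14\log J-5^d)\ge\frac18aM\log J$. ∎

### 5.2 Proof of the lower bounds in Theorem 2.1

**The tail term.** Noised samples can be simulated from clean ones, and by data processing the loss is smallest at $v=0$. It suffices to treat clean samples and $v=0$.

For a small constant $c$, apply Lemma 5.1 with

$$
M=\lceil1+n\eta\rceil,\qquad J=\max\{J_0,\lceil(r^d/M)^{1/2}\rceil\},\qquad L=2\sqrt{\log J},\qquad a=c\eta/M.
$$

Both $na$ and $aM$ are at most $c$. Since $M\le3r^d$, we have $L(MJ)^{1/d}\lesssim(MJ^2)^{1/d}\lesssim r$. Since $r^2\ge\log(e+\sigma)$, we have $\log(J/a)\lesssim r^2\log(1/c)$.

Item 2 now bounds the moment by a constant times $c\log^{\alpha/2}(1/c)\,s^\alpha$, so H1 holds for small $c$. Item 3 gives risk at least $\frac c8\eta\log J\gtrsim\Lambda$.

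**The bulk term.** If $s>1$, both bulk terms are at most $1/(n+1)\lesssim\eta\lesssim\Lambda$. Assume $s\le1$.

Take $\mu_\theta=\mathcal N(\theta e_1,c^2s^2I)$ with $\theta\in\{0,\Delta\}$ and $0<\Delta\le cs$. These targets satisfy H1 for small $c$. Put $V=v^2+c^2s^2$ and $\lambda=V/(1+c^2s^2)\asymp\kappa$. Given $Y=y$, the variable $X_v$ has law $\mathcal N(\lambda y+(1-\lambda)\theta e_1,V(1-\lambda)I)$.

Translating by $-(1-\lambda)\theta e_1$ shows that the loss of an initialization $q$ equals $\mathrm{KL}(\mathcal N(\lambda\theta e_1,VI)\|Q)$, where $Q$ depends on $q$ but not on $\theta$. KL dominates the squared Hellinger distance. By the triangle inequality, the two losses sum to at least a constant times $\lambda^2\Delta^2/V\asymp\kappa\Delta^2$.

Choose $\Delta=c(n+\sigma^2)^{-1/2}$ for noised samples and $\Delta=cs(n+1)^{-1/2}$ for clean samples. In each case the two laws of the sample have KL divergence at most $\frac12$, hence total variation distance at most $\frac12$. Le Cam's two-point argument gives risk $\gtrsim\kappa\Delta^2$, as required. ∎

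### 5.3 Lemmas required for the upper bounds

Let $g(y)\propto(1+|y|^2)^{-(d+1)/2}$ be the Cauchy density, and let $g_r(y)=r^{-d}g(y/r)$.

**Lemma 5.2 (Cauchy floor).** *Suppose $0\le\nu\le\mu$, $|\nu|\lesssim\eta$, and $\nu*\varphi\lesssim\eta/(1+n\eta)$ pointwise. Then $D(\nu*\varphi\|\eta g_r)\lesssim\Lambda$.*

*Proof.* We have

$$
\log\frac{\nu*\varphi(y)}{\eta g_r(y)}\le C+\log\frac{r^d}{1+n\eta}+(d+1)\log(1+|y|/r).
$$

Integrate against $\nu*\varphi$. Since $\log(1+u)\lesssim1+u^\alpha$, the last term contributes $O(|\nu|+s^\alpha/r^\alpha)=O(\eta)$. ∎

**The bulk.** Fix a small constant $s_0$, and suppose for the next lemma that $s\le s_0$. Set

$$
\omega=s^{3\alpha/2},\qquad \rho_0^2=\tfrac\alpha8\log(1/s),\qquad k=\lceil\alpha\rceil-1,\qquad G=\{|y|\le\rho^2\}.
$$

Split $\mu=\mu_{\rm in}+\mu_{\rm out}$ according to whether $|x|\le\rho_0$. Then $|\mu_{\rm out}|\lesssim w$ and $\omega\le w$. For every fixed $C$, we have $w^2\rho^C\lesssim\omega$. The Gaussian tail bound also gives

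$$
\mathbb E\big[(1+|x+tZ|)^C;\ x+tZ\notin G\big]\lesssim\omega\qquad\text{for }|x|\le\rho^2/2,\ 0\le t\le1. \tag{5}
$$

Define the Hermite polynomials by $e^{x\cdot y-|x|^2/2}=\sum_jx^jH_j(y)/j!$, where $j$ runs over multi-indices. They are orthogonal in $L^2(\varphi)$, with $\|H_j\|^2=j!$. The generating function gives

$$
\mathbb E\,H_j\big(x+\sqrt{1-v^2}\,Z\big)=\mathbb E\,(x+ivZ)^j. \tag{6}
$$

Let $\mathcal B$ be the set of vectors $b=(b_j)_{1\le|j|\le k}$ with entries in $[-s,s]$. For $b\in\mathcal B$, let $P_b=\sum_jb_jH_j/j!$, which is zero if $k=0$. Let $B_b$ be $1+P_b$ clipped to $[\frac45,\frac65]$. For small $s_0$, the clipping is inactive on $G$.

The vector $m$ with entries $m_j=\int x^jd\mu_{\rm in}$ belongs to $\mathcal B$, because $k<\alpha$.

**Lemma 5.3.** *For $b\in\mathcal B$, we have $D(\mu_{\rm in}*\varphi\|B_b\varphi)\lesssim|b-m|^2+\omega$. Moreover, there are estimators $\hat m\in\mathcal B$ with*

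$$
\mathbb E|\hat m-m|^2\lesssim\frac1{n+\sigma^2}+\omega\quad\text{(noised samples)},\qquad
\mathbb E|\hat m-m|^2\lesssim\frac{s^2}{n+1}+w\quad\text{(clean samples)}.
$$

*Proof.* The Hermite terms of $e^{x\cdot y-|x|^2/2}$ of degree above $k$ have squared norm $\sum_{i>k}|x|^{2i}/i!\le|x|^{2k+2}e^{|x|^2}$. Since $k+1\ge\alpha$,

$$
\Big\|\frac{\mu_{\rm in}*\varphi}\varphi-1-P_m\Big\|_{L^2(\varphi)}\le|\mu_{\rm out}|+s^\alpha\rho_0^{k+1-\alpha}e^{\rho_0^2/2}\lesssim\sqrt\omega .
$$

By (5), $\|1+P_b-B_b\|^2\lesssim\omega$. The first claim follows from (D3).

For the estimators, note that projection onto $\mathcal B$ does not increase the error, and that $\hat m=0$ has squared error $O(s^2)$.

With noised samples, take $\hat m=0$ if $n\le\sigma^2$. Otherwise average $H_j(Y)\mathbf 1_G(Y)$ over the sample. By (5) and (6), the bias is $O(\omega+w\rho^{2k})$, whose square is $O(\omega)$. Splitting at $|X|=1$ bounds the second moment by $O(1+s^\alpha\rho^{4k})=O(1)$.

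With clean samples, take $\hat m=0$ if $n=0$ or $\alpha<2$. In the latter case $s^2\lesssim w$. Otherwise average $X^j\mathbf 1\{|X|\le\rho_0\}$. For $|j|=1$, the second moment is at most $s^2$. Indices with $|j|\ge2$ occur only if $\alpha>2$, and then the second moment is at most $s^2+s^\alpha\rho_0^{2k}\lesssim s^2$. ∎

The next lemma separates the part of the error that denoising contracts.

**Lemma 5.4 (Contraction).** *Let $q'$ be a positive integrable function, and let $q=(1+u)q'$ with $|u|\le\frac12$. With $U=\mathbb E[u(Y)\mid X_v]$,*

$$
D(p_v\|qK_v)\lesssim D(p\|q')+\mathbb EU^2 .
$$

*Proof.* Let $\psi(x)=x-1-\log x$ and $f=q'/p$, so that $D(p\|q')=\mathbb E\psi(f(Y))$. The density of $qK_v$ with respect to $p_v$ is $(1+U)F$, where

$$
F=\mathbb E\Big[\frac{1+u(Y)}{1+U}f(Y)\ \Big|\ X_v\Big].
$$

The weight $(1+u(Y))/(1+U)$ has conditional mean one and is at most $3$. Jensen's inequality gives $\mathbb E\psi(F)\le3D(p\|q')$. Finally, since $\psi(F)\gtrsim\min\{(F-1)^2,|F-1|\}$,

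$$
\psi((1+U)F)=\psi(1+U)+\psi(F)+U(F-1)\lesssim U^2+\psi(F).
$$

Taking expectations proves the claim. ∎

For large samples we use two classical tools. The first is moment matching (Ghosal and van der Vaart, 2001; Wu and Yang, 2020). The second is the progressive mixture (Yang and Barron, 1999; Catoni, 2004).

**Lemma 5.5.** *For each integer $c\ge1$, there is a finite set $\mathcal N_c$ of measures on $Q=[-\frac12,\frac12]^d$, with $\log\#\mathcal N_c\lesssim\log^{d+1}(1+c)$, such that the following holds. For every measure $\nu$ on $Q$ with $c\le|\nu|<c+1$, some $\nu'\in\mathcal N_c$ satisfies $D(\nu*\varphi\|\nu'*\varphi)\lesssim1$.*

*Proof.* Choose an integer $l\lesssim\log(1+c)$ with $\sum_{i>l}d^i/i!\le c^{-4}$. Classify the measures $\nu$ by the integers $\lfloor c\int x^jd\nu\rfloor$ for $|j|\le l$, and keep one measure from each class. There are at most $(2c(c+1)+1)^{(l+1)^d}$ classes.

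For $\nu,\nu'$ in the same class, put $f=\nu*\varphi/\varphi$ and $f'=\nu'*\varphi/\varphi$. Then

$$
\|f-f'\|_{L^2(\varphi)}^2=\sum_j\frac1{j!}\Big(\int x^jd(\nu-\nu')\Big)^2\le\frac{e^d}{c^2}+\frac{(2c+2)^2}{c^4}\lesssim c^{-2}.
$$

Both functions lie between $1/W$ and $(c+1)W$, where $W(y)=e^{\sqrt d|y|+d}$. By (D3) and Cauchy–Schwarz, the divergence is at most $(c+1)\int|f-f'|W^2\varphi\lesssim1$. ∎

**Lemma 5.6.** *Given countably many densities $q_i$ and prior weights $\pi_i$, there is an estimator based on $n$ samples from $p$ such that*

$$
\mathbb E\,\mathrm{KL}(p\|\hat q)\le\inf_i\Big\{\mathrm{KL}(p\|q_i)+\frac{\log(1/\pi_i)}{n+1}\Big\}.
$$

*Proof.* Average the Bayes predictive densities after $0,\dots,n$ observations. By convexity and the chain rule, the risk is at most $(n+1)^{-1}\mathrm{KL}\big(p^{\otimes(n+1)}\|\sum_i\pi_iq_i^{\otimes(n+1)}\big)$. Keep one term of the sum. ∎

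### 5.4 Proof of the upper bounds in Theorem 2.1

We distinguish three cases.

- Case I: $s\le s_0$ and $n\le1/w$.
- Case II: $s\le s_0$ and $1/w<n\le1/\omega$.
- Case III: $s>s_0$, or $s\le s_0$ and $n>1/\omega$.

**Case I.** Here $r=\rho$ and $\eta=w$. We use the estimator $\hat q=B_{\hat m}(\varphi+\eta g_r)$ and compare it with $q'=B_m(\varphi+\eta g_r)$.

Lemma 5.2 applies to $\mu_{\rm out}$, because $n\eta\le1$. Multiplying the second argument of $D$ by $B_m$ adds at most the sum of the two masses. Hence (D1) and Lemma 5.3 give

$$
D(p\|q')\le D(\mu_{\rm in}*\varphi\|B_m\varphi)+D(\mu_{\rm out}*\varphi\|B_m\eta g_r)\lesssim\Lambda. \tag{7}
$$

Condition on the sample. Put $\delta=\hat m-m$ and $u=B_{\hat m}/B_m-1$, so that $|u|\le\frac12$. On $G$ we have $u=P_\delta/(1+P_m)$, and therefore $|u-P_\delta|\lesssim s|\delta|(1+|y|)^{2k}$. Off $G$ we have $|u-P_\delta|\lesssim(1+|y|)^k$.

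The polynomial $P_\delta$ involves only $H_j$ with $|j|\ge1$. On the event $|X_v|\le\rho^2/2$, equations (5) and (6) therefore give

$$
|U|\lesssim|\delta|\,(|X_v|+v+s)(1+|X_v|)^{2k}+\omega .
$$

The complementary event has probability $O(w)$, and $|U|\le\frac12$ there. Split the main event at $|X|=1$, and use $\mathbb E\min\{|X|^2,1\}\le s^2+s^\alpha$ and $\mathbb P(|X|>1)\le s^\alpha$. We obtain

$$
\mathbb EU^2\lesssim|\delta|^2(v^2+s^2+s^\alpha\rho^{8k+4})+w\lesssim\kappa|\delta|^2+w, \tag{8}
$$

where the last step uses $|\delta|\lesssim s$. By Lemma 5.4, (7) and (8), the risk is $O(\Lambda+\kappa\,\mathbb E|\hat m-m|^2)$. Lemma 5.3 gives both claimed bounds.

**Cases II and III.** We construct an estimator from noised samples with $\mathbb E\,\mathrm{KL}(p\|\hat q)\lesssim\Lambda$. This suffices for both schemes and every $v$.

Put $N=n+1$. Checking the three possible values of $r$ shows that $N\eta\gtrsim1$, so $1+n\eta\asymp N\eta$.

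In Case II, set $\nu=\mu_{\rm out}$ and $q_0=B_{\hat m}\varphi$, with $\hat m$ computed from half of the sample. In Case III, set $\nu=\mu$ and $q_0=0$. By Lemma 5.3 in Case II, and trivially in Case III,

$$
\mathbb E\,D(p-\nu*\varphi\|q_0)\lesssim1/N\lesssim\eta. \tag{9}
$$

*Step 1: few cubes carry much mass.* For $z\in\mathbb Z^d$, let $Q_z=z+[-\frac12,\frac12)^d$ and $x_z=N\nu(Q_z)$. By H1,

$$
\sum_zx_z|z|^\alpha\lesssim N\eta r^\alpha. \tag{10}
$$

With $\theta=d/(3(\alpha+d))$, we claim that

$$
\sum_z\min\{x_z,x_z^\theta\}\lesssim N\eta. \tag{11}
$$

This is immediate if $|\nu|\lesssim\eta$. That holds when $r=s$, when $r=\rho$ in Case II, and when $r=\rho$ with $s>s_0$. For small $s_0$, the value $r=\rho$ cannot occur with $s\le s_0$ and $n>1/\omega$.

It remains to treat $r^{\alpha+d}=ns^\alpha$, where $N\eta\asymp r^d$. The terms with $|z|>r$ are controlled by (10). By Hölder's inequality and $\alpha\theta/(1-\theta)<d$,

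$$
\sum_{0<|z|\le r}x_z^\theta\le\Big(\sum_zx_z|z|^\alpha\Big)^\theta\Big(\sum_{0<|z|\le r}|z|^{-\frac{\alpha\theta}{1-\theta}}\Big)^{1-\theta}\lesssim r^{(d+\alpha)\theta}\,r^{d(1-\theta)-\alpha\theta}=r^d.
$$

For $z=0$, we have $x_0=0$ in Case II. In Case III, $r^{\alpha+d}=ns^\alpha\gtrsim n^{1/3}$, so $x_0^\theta\le N^\theta\lesssim r^d$. This proves (11).

*Step 2: candidates.* Apply Lemma 5.6, on the unused observations, to the normalized versions of

$$
q_0+\eta g_r+\frac1N\sum_{z\in I}(\nu_z*\varphi)(\cdot-z),
$$

where $I\subset\mathbb Z^d$ is finite, $c_z\ge1$ is an integer, and $\nu_z\in\mathcal N_{c_z}$.

For the prior, put $\beta_z=N\eta r^{-d}(1+|z|/r)^{-d-1}$, so that $\sum_z\beta_z\lesssim N\eta$. Include each $z$ in $I$ independently with probability $\beta_z/(1+\beta_z)$. Then choose $c_z=c$ with probability $1/(c(c+1))$, and choose $\nu_z$ uniformly in $\mathcal N_{c_z}$.

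*Step 3: one good candidate.* Take $I=\{z:x_z\ge1\}$ and $c_z=\lfloor x_z\rfloor$. Let $\nu_z$ be given by Lemma 5.5 for the recentred measure $N\nu|_{Q_z}$. By (11), $\#I\lesssim N\eta$.

The part of $\nu$ outside these cubes has mass $O(\eta)$, also by (11). Its convolution with $\varphi$ is $O(1/N)$, because it gives mass less than $1/N$ to every cube. Lemma 5.2 therefore applies to it. By (D1), this candidate has divergence from $p$ at most

$$
D(p-\nu*\varphi\|q_0)+O(\Lambda)+O(\#I/N).
$$

Its prior weight $\pi$ satisfies

$$
\log\frac1\pi\lesssim N\eta+\sum_{z\in I}\Big[\log\Big(2+\frac{r^d}{N\eta}\Big)+\Big(\frac{|z|}r\Big)^\alpha+x_z^\theta\Big]\lesssim N\Lambda,
$$

by (10) and (11). Lemma 5.6 and (9) complete the proof. ∎

### 5.5 Proofs of Corollary 2.2 and Proposition 2.3

*Proof of Corollary 2.2.* For $n\ge n_-$, we have $\Lambda\gtrsim1/n$, so the tail term dominates. For $n\le n_-$, we have $\Lambda\asymp\Lambda_0:=(\log\log\sigma)/n_-$. Both bulk terms are $O(\kappa\sigma^{-2})$, and they have this order at $n=0$.

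Now $\sigma^{-2}\lesssim\Lambda_0$ if and only if $\alpha<2$, and $\sigma^{-4}\lesssim\Lambda_0$ if and only if $\alpha<4$. This proves (a) and (b). The mixture in (b) is the estimator of Case I for $n=0$.

For (c), the ratio of the two bulk terms is $O(\sigma^2)$. Hence the ratio of the risks is $O(1+\min\{\sigma^2,\kappa\sigma^{-2}/\Lambda_0\})$. If $\sigma^2\le n_-$, the choice $n=\lfloor\sigma^2\rfloor$ attains this order. Otherwise the bound is $O(1)$, and the ratio is always at least $1$. ∎

*Proof of Proposition 2.3.* For the lower bound, take $\mu=(1-\beta)\delta_0+\beta\delta_x$, with $\beta=(s/|x|)^\alpha$ and $|x|\ge C\rho$ for a large constant $C$. Write $\varphi_x=\varphi(\cdot-x)$. By the arithmetic–geometric mean inequality, the output mass at $x$ is

$$
\int\frac{\beta\varphi_x\,\varphi}{(1-\beta)\varphi+\beta\varphi_x}\le\int\sqrt{\varphi\varphi_x}=e^{-|x|^2/8}.
$$

The loss at $v=0$, and hence at every $v$, is at least $\beta(|x|^2/8-\log(e/\beta))\ge s^\alpha|x|^{2-\alpha}/16$. For $\alpha<2$, let $|x|\to\infty$. For $\alpha\ge2$, take $|x|=C\rho$. The term $\kappa\sigma^{-2}$ comes from Theorem 2.1 with $n=0$.

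For the upper bound, let $\alpha\ge2$. If $s>s_0$, convexity gives $\mathrm{KL}(p\|\varphi)\le s^2/2$, which suffices. Otherwise repeat Case I with $\hat m=0$ and with $\varphi$ in place of $g_r$, so that $\hat q\propto\varphi$. Only (7) changes. By convexity,

$$
D(\mu_{\rm out}*\varphi\|w\varphi)\lesssim w+\int|x|^2d\mu_{\rm out}\lesssim w\rho^2 .
$$

The loss is therefore $O(\kappa s^2+w\rho^2)$. ∎

## 6 Proof of Theorem 3.1

We keep the rescaling of Section 5, so $s\le1$ and H2 bounds the mean squared score error by $\varepsilon$ on $(0,1]$. Put $\ell=\sqrt{\log(1/\varepsilon)}$. In this section we redefine

$$
r=\max\{1,(n(s/\ell)^\alpha)^{1/(\alpha+d)}\},\qquad \eta=(s/(\ell r))^\alpha .
$$

We must show that $R^{\rm any}\asymp\eta$. Note that $n\eta\le r^d$, with equality if $r>1$.

We have $1/\eta\le(n+1)(\sigma\ell)^\alpha\le\ell^\alpha\varepsilon^{-(\alpha+1)/C_0}$. For large $C_0$, therefore, $\ell$ is large and each of the finitely many terms of the form $\ell^C\varepsilon^c$ below is $O(\eta)$.

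### 6.1 The lower bound

Apply Lemma 5.1 with $J=J_0$, $L=5\ell$, $M=\lceil r^d\rceil$ and $a=c\eta/M$. Since $\log\sigma\le\ell^2$, item 2 bounds the moment by a constant times $c\log^{\alpha/2}(1/c)\,\eta(\ell r)^\alpha$. So H1 holds for small $c$.

Fix one member $\mu_\circ$ of the family, and let $\mathsf S$ be its exact score. We check that H2 holds for every $\mu_\xi$. Let $T_\xi$ and $T_\circ$ be the posterior means of $X$ given $X_t$ under the two targets. Let $[X_t]$ be the point of $L\mathbb Z^d$ nearest to $X_t$. Tweedie's formula, Jensen's inequality, item 1, and the optimality of the posterior mean give, in this order,

$$
\begin{aligned}
t^4\,\mathbb E_\xi|\mathsf S(t,X_t)-\nabla\log p_t(X_t)|^2&=\mathbb E_\xi|T_\circ-T_\xi|^2\le\mathbb E_\xi|T_\circ-X|^2\\
&\le J\,\mathbb E_\circ|T_\circ-X|^2\le J\,\mathbb E_\circ|[X_t]-X|^2 .
\end{aligned}
$$

The last expectation is at most $4t^2\,\mathbb E[|Z|^2;|Z|\ge L/(2t)]$. For $t\le1$, the score error is thus at most a constant times $t^{-2}e^{-L^2/(16t^2)}\le\varepsilon^{25/16}$. This proves H2 for large $C_0$.

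The function $\mathsf S$ carries no information about $\xi$. Given any estimator $\hat Q$, put $\hat q=\hat Q*\mathcal N(0,(1-v^2)I)$. By data processing,

$$
\mathrm{KL}(p_v\|\hat Q)\ge\mathrm{KL}(p\|\hat q)\ge\mathrm{KL}(\mu_\xi\|\hat qK^{\mu_\xi}_{1,0}).
$$

Item 3 of Lemma 5.1 gives $R^{\rm any}\gtrsim\eta$. ∎

### 6.2 The upper bound

Fix $\mathsf S$, and call a target *admissible* if it satisfies H1 and H2. By (1) with a fine grid, it suffices to construct $\hat q$ with $\mathbb E\,D(p\|\hat q)\lesssim\eta$.

Let $h=\ell/(3\sqrt d)$, $Q_z=hz+[-\frac h2,\frac h2)^d$ and $\pi_z=p(Q_z)$. Call $Q_z$ *heavy* for $p$ if $\pi_z\ge\zeta:=\varepsilon^{1/9}$.

**Step 1: the score determines the shape on heavy cubes.** Let $F=\sqrt{2\log(\varphi(0)/p)}$. Following Jiang and Zhang (2009), Jensen's inequality gives

$$
\frac{\varphi(0)}{p(y)}=\mathbb E\big[e^{|y-X|^2/2}\mid Y=y\big]\ge e^{|\nabla\log p(y)|^2/2}.
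$$

Hence $|\nabla\log p|\le F$, and $F$ is $1$-Lipschitz.

A heavy cube contains a point where $p\ge\zeta h^{-d}\ge\zeta^2$, and there $F\le2\ell/3$. Its diameter is $\ell/3$. Throughout the cube, therefore, $|\nabla\log p|\le\ell$ and $p\ge\varphi(0)\sqrt\varepsilon$.

Suppose that $Q_z$ is heavy for two admissible targets, with noised densities $p$ and $p'$. Let $f$ be $\log(p/p')$ minus its average on $Q_z$. By H2 at $t=1$ and the lower bound on both densities, $\int_{Q_z}|\nabla f|^2\lesssim\sqrt\varepsilon$. The Poincaré inequality on the cube gives $\int_{Q_z}f^2\lesssim\ell^2\sqrt\varepsilon$.

The function $f$ is $2\ell$-Lipschitz on $Q_z$. If $|f|$ reaches a level $u\le1$ there, then $\int_{Q_z}f^2\gtrsim u^2(u/\ell)^d$. It follows that $\sup_{Q_z}|f|\lesssim\ell\,\varepsilon^{1/(2d+4)}\lesssim\eta$.

For each $z$, choose an admissible $p'$ for which $Q_z$ is heavy, and let $f_z$ be its conditional density on $Q_z$. If there is none, let $f_z$ be uniform. The densities $f_z$ depend only on $\mathsf S$. For every admissible $p$, every cube heavy for $p$, and every $b>0$,

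$$
D(p\mathbf 1_{Q_z}\|bf_z)\le D(\pi_z\|b)+O(\eta\pi_z). \tag{12}
$$

**Step 2: the other cubes are negligible.** Let $E$ be the union of the cubes that are not heavy for $p$. Since $\mathbb E|Y|^\alpha\lesssim1$, we have $p(E)\lesssim\zeta u^d+u^{-\alpha}$ for all $u\ge1$. So $p(E)\lesssim\zeta^{\alpha/(\alpha+d)}\lesssim\eta$. Using $p\le1$ and Cauchy–Schwarz,

$$
D(p\mathbf 1_E\|\eta g)\lesssim\eta+p(E)^{1/2}(1+\log(1/\eta))\lesssim\eta. \tag{13}
$$

**Step 3: the masses of the cubes.** We have

$$
\sum_z\pi_z|z|^\alpha\lesssim(s/h)^\alpha+\mathbb E[|Z|^\alpha;|Z|\ge h/4]\lesssim\eta r^\alpha. \tag{14}
$$

Put $\gamma_z=\max\{1,|z|/r\}^{-d-1}$. Then $\sum_z\gamma_z\lesssim r^d$, and (14) gives $\sum_z\pi_z\log(1/\gamma_z)\lesssim\eta$.

If $r=1$, set $\hat\pi_z=\mathbf 1\{z=0\}+\eta\gamma_z$. In this case (14) also gives $\sum_{z\ne0}\pi_z\lesssim\eta$.

If $r>1$, add noise to the sample, let $N_z$ be the number of points in $Q_z$, and set $\hat\pi_z=(N_z+\gamma_z)/(n+1)$. We have $\hat\pi_z\ge\gamma_z(N_z+1)/(n+1)$ and $\mathbb E[(N_z+1)^{-1}]\le1/((n+1)\pi_z)$. Jensen's inequality then gives $\mathbb E\log(\pi_z/\hat\pi_z)\le\log(1/\gamma_z)$.

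In both cases $\sum_z\hat\pi_z\le1+O(\eta)$, and therefore

$$
\mathbb E\sum_zD(\pi_z\|\hat\pi_z)\lesssim\eta. \tag{15}
$$

**Step 4: conclusion.** Take $\hat q=\eta g+\sum_z\hat\pi_zf_z$. By (D4) with $u=-1$, we have $\hat\pi_z\le2D(\pi_z\|\hat\pi_z)+2\pi_z$. So the terms $\hat\pi_zf_z$ with $Q_z\subset E$ have expected total mass $O(\eta)$. Combining this with (D1), (12), (13) and (15) gives $\mathbb E\,D(p\|\hat q)\lesssim\eta$. ∎
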